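\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\Rn{\R^n}
\def\Tr{\mathrm{Tr}}
\def\cH{\mathcal{H}}

\title{\LARGE \bf Sharp Convergence Radii for Third-Order Newton Methods with Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The third-order Newton method is known to converge cubically near the minimizer of an $m$-strongly convex function with an $L$-Lipschitz third derivative. We replace strong convexity by quadratic growth, which allows nonconvex objectives and non-isolated minimizers. We give a Levenberg--Marquardt variant whose step is found by a semidefinite program (SDP) with blocks of size at most $n+1$. It converges from every point at distance less than $\sqrt{12m/L}$ from the set of minimizers, with $\|x^{k+1}-x^*\|\le 140\frac{L}{m}\|x^k-x^*\|^3$. No method that stops at critical points has a larger radius, and at a constant multiple of this distance every method needs exponentially many evaluations. We also find the exact radius, $0.9473\ldots\sqrt{m/L}$, and the exact worst-case one-step error of the unregularized method on strongly convex functions.
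\end{abstract}

\section{Introduction}\label{Sec: Introduction}

A local convergence theorem for a Newton-type method says how fast the iterates converge, for which functions, and from how far away. For the classical Newton method, all three questions have precise answers, including the exact radius of convergence~\cite{TW}. For methods that use third derivatives, much less is known about the last two.

The unregularized third-order Newton method of Silina and Zhang~\cite{Zhang} moves to the local minimum of the third-order Taylor expansion. By a result of Ahmadi and Zhang~\cite{AZ}, this point can be found by semidefinite programming (SDP). The main theorem of~\cite{Zhang} (Theorem~3.2 there) concerns a function that is strongly convex with parameter $m$ and whose third derivative is Lipschitz with parameter $L$. It states that $\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^3$ if $x^0$ lies in some neighborhood of the minimizer $x^*$. The neighborhood comes from a continuity argument and is not quantified.

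Related results on higher-order methods retain convexity, at least near the solution. Doikov and Nesterov~\cite{DN} prove local rates for Nesterov's globally convergent tensor method~\cite{Nesterov} on uniformly convex functions, and Welzel et al.~\cite{WLHC} extend them to adaptive methods and locally uniformly convex functions. The SDP-based methods of Ahmadi, Chaudhry and Zhang~\cite{ACZ} and of Cai et al.~\cite{Cai} attain their local order at minimizers with a positive definite Hessian. For the method of~\cite{ACZ} on strongly convex functions, ter Voert and de Klerk~\cite[Theorem~5.6]{VK} give a one-step cubic bound within distance $\sqrt{m/L}$, with a constant that involves the largest regularization weight on that ball. For non-isolated solutions, one has quadratic convergence of cubic regularization~\cite{YZS,RB}, superlinear rates under Kurdyka--{\L}ojasiewicz conditions~\cite{QP}, and cubic convergence of a two-step Levenberg--Marquardt method for equations~\cite{Fan}. These last results are asymptotic or hold in sufficiently small neighborhoods.

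This paper asks how large the neighborhood can be when only quadratic growth is assumed. We show that it is a tube of radius $\sqrt{12m/L}$ around the set of minimizers. Neither the radius nor the constant in the cubic rate depends on the dimension, on the size of the second or third derivatives, or on the shape of the solution set. Some regularization is unavoidable here, since the unregularized method can be undefined at every nonoptimal point. We use a Levenberg--Marquardt term, as in~\cite{Zhang,Cai}, with a weight proportional to the squared length of the step.

The resulting step is a critical point of the quartically regularized Taylor model of~\cite{BGMST,Nesterov}. When $f$ is convex, this is Nesterov's method, so the interest of our theorem lies in the nonconvex case. There the model is itself nonconvex. Zhu and Cartis~\cite{ZC1,ZC2} give global optimality conditions for such models and show that a sum-of-squares relaxation, with a block of size $O(n^2)$, is exact under sufficiently large regularization. Tight SDPs with blocks of size $O(n)$ are known when the cubic term is a multiple of $\|s\|^3$~\cite{ZLNT}. Inside our tube, an SDP of essentially the same size as that of~\cite{AZ} handles an arbitrary third derivative.

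\subsection*{Organization and Contributions}

Section~\ref{Sec: Preliminaries} fixes notation and defines the step and its SDP. Section~\ref{Sec: Convergence} proves the main result, cubic convergence from distance less than $\sqrt{12m/L}$ under quadratic growth (Theorem~\ref{Thm: Main}). This result requires the algorithm to be given an upper bound on $L$. Section~\ref{Sec: Adaptations} removes that requirement at the price of a smaller radius. Section~\ref{Sec: Sharpness} gives the sharp form of the theorem of~\cite{Zhang} for the unregularized method (Theorem~\ref{Thm: Exact}), and shows in what sense the radius and the growth assumption of Theorem~\ref{Thm: Main} are best possible. Section~\ref{Sec: Conclusion} lists open questions.

\section{Preliminaries and Notation}\label{Sec: Preliminaries}

Vectors carry the Euclidean norm, and matrices and tensors carry the induced multilinear norms. Throughout, $f:\Rn\to\R$ is three times differentiable and, for some $L>0$,
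$$\|\nabla^3f(x)-\nabla^3f(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\Rn.$$
We assume that $f$ attains its minimum value $f^*$ on a nonempty set $S$, and we write $d(x)$ for the distance from $x$ to $S$. The function $f$ has \emph{quadratic growth} with parameter $m>0$ if
\begin{equation}\label{Eq: QG}
f(x)-f^*\ge\frac m2\,d(x)^2\qquad\text{for all }x\in\Rn.
\end{equation}
Strong convexity with parameter $m$, meaning $\nabla^2f\succeq mI$, implies (\ref{Eq: QG}). We set
$$D:=\sqrt{12m/L}.$$

Let $\Phi_{f,x}$ be the third-order Taylor expansion of $f$ at $x$. In terms of the displacement $s$,
$$p(s):=\Phi_{f,x}(x+s)=f(x)+b^Ts+\frac12s^TQs+\frac16s^T\cH(s)s,$$
where $b=\nabla f(x)$, $Q=\nabla^2f(x)$, $\cH(s)=\sum_is_iH_i$, and $H_i$ is the Hessian of $\partial f/\partial x_i$ at $x$. The form $u^T\cH(v)w$ is symmetric in $u,v,w$. For a symmetric matrix $X$, let $\cH^*(X)$ be the vector with entries $\Tr(H_iX)$, so that $\cH^*(ss^T)=\cH(s)s$. Taylor's theorem gives
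\begin{equation}\label{Eq: Taylor}
\|\nabla^jf(x+s)-\nabla^jp(s)\|\le\frac{L}{(4-j)!}\|s\|^{4-j},\qquad j=0,1,2.
\end{equation}
Since $\nabla^2p(s)=Q+\cH(s)$ is affine in $s$,
\begin{equation}\label{Eq: Midpoint}
\nabla p(u)-\nabla p(v)=\nabla^2p\Big(\frac{u+v}2\Big)(u-v)=\frac12\big(\nabla^2p(u)+\nabla^2p(v)\big)(u-v).
\end{equation}
Two facts about cubic polynomials follow by restricting to lines. If the Hessian at a local minimum is singular, the polynomial is constant on a line through that point. If there is a strict local minimum, there is no other local minimum.

For $\sigma>0$, define
$$q(s):=p(s)+\sigma\|s\|^4,\qquad B(s):=\nabla^2p(s)+4\sigma\|s\|^2I.$$
We call $z$ a \emph{$\sigma$-step at $x$} if
\begin{equation}\label{Eq: Step}
\nabla q(z)=0\quad\text{and}\quad B(z)\succ0.
\end{equation}
Equivalently, $z$ is the strict local minimum of the cubic polynomial $p(s)+\alpha\|s\|^2$ with $\alpha=2\sigma\|z\|^2$. This definition is modeled on the optimality conditions for cubic regularization~\cite{NP}. We look for a $\sigma$-step with the following variant of the SDP of~\cite{AZ}:
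\begin{equation}\label{Eq: SDP}
\begin{aligned}
&\inf_{X\in\mathbb S^{n\times n},\,s\in\Rn,\,v,w\in\R}&&\Tr(QX)+2b^Ts+v+4\sigma w\\
&\text{subject to}&&\begin{bmatrix}Q+\cH(s)+4\sigma\Tr(X)I&\frac12\cH^*(X)-b\\ (\frac12\cH^*(X)-b)^T&v\end{bmatrix}\succeq0,\\
&&&\begin{bmatrix}X&s\\ s^T&1\end{bmatrix}\succeq0,\qquad\begin{bmatrix}w&\Tr(X)\\ \Tr(X)&1\end{bmatrix}\succeq0.
\end{aligned}
\end{equation}
As in~\cite{Zhang,ACZ,Cai}, the analysis assumes that SDPs are solved exactly.

\section{Convergence under Quadratic Growth}\label{Sec: Convergence}

We study the following algorithm.

\begin{algorithm}[H]
\caption{Third-Order Newton Method with a Step-Dependent Levenberg--Marquardt Term}\label{Alg: Main}
\begin{algorithmic}[1]
\State {\bf Input:} $f$, a point $x^0$, a weight $\sigma_0>0$. Set $k=0$.
\State {\bf While} $\nabla f(x^k)\ne0$
\State\quad Find the first $\sigma\in\{\sigma_0,2\sigma_0,4\sigma_0,\ldots\}$ for which there is a $\sigma$-step $z$ at $x^k$
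\State\quad Set $x^{k+1}=x^k+z$ and $k=k+1$
\end{algorithmic}
\end{algorithm}

\noindent Each trial value of $\sigma$ costs one solve of (\ref{Eq: SDP}) and no new evaluation of $f$ or its derivatives (Theorem~\ref{Thm: SDP}). If the algorithm stops, we regard all later iterates as equal to the last one.

In the proofs, we \emph{normalize} by replacing $f$ with $24(f-f^*)/L$ and $\sigma$ with $M:=24\sigma/L$. This changes neither the steps nor $D$. After normalization, $L=24$, $f\ge0$, and (\ref{Eq: QG}) reads $\sqrt{f}\ge Dd$. For a point $x$ and a critical point $z$ of $q$, we write
$$y=x+z,\qquad t=\|z\|,\qquad r=d(x),\qquad r_+=d(y),\qquad g=\sqrt{f(y)}.$$
Since $\nabla p(z)=-4Mt^2z$, the bound (\ref{Eq: Taylor}) gives
\begin{equation}\label{Eq: Gradient}
\|\nabla f(y)+4Mt^2z\|\le4t^3,\qquad\text{and hence}\qquad\|\nabla f(y)\|\le4(M+1)t^3.
\end{equation}

The first lemma takes the place of convexity. Its proof applies Glaeser's inequality~\cite{Glaeser} after dividing out the double zero of $f$ along a line. Bounds like (c) appear in the work of Fefferman and Phong~\cite{FP}. The passage from (a) to (d) is the argument of Davis et al.~\cite{DDMP} for sharp weakly convex functions, applied here to $\sqrt f$.

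\begin{lemma}\label{Lem: Root}
Let $f$ be normalized, $a\in S$ and $y\in\Rn$. Put $h=y-a$, $\rho=\|h\|$ and $g=\sqrt{f(y)}$. Then
\begin{enumerate}
\item[(a)] $\nabla f(y)^Th\ge2g(g-\rho^2)$;
\item[(b)] $6g^2-4\nabla f(y)^Th+h^T\nabla^2f(y)h\le2\rho^4$;
\item[(c)] $\nabla^2f(y)\succeq-4gI$;
\item[(d)] if (\ref{Eq: QG}) holds at $y$ and $d(y)<D$, then $\|\nabla f(y)\|\ge2D\,d(y)\,(D-d(y))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi(\tau)=f(a+\tau h)$ for $\tau\in\R$. Since $\phi(0)=\phi'(0)=0$, we have $\phi(\tau)=\tau^2\psi(\tau)$, where
$$\psi(\tau)=\int_0^1(1-\nu)\phi''(\nu\tau)\,d\nu,\qquad\psi'(\tau)=\int_0^1(1-\nu)\nu\,\phi'''(\nu\tau)\,d\nu.$$
The function $\psi$ is nonnegative, and $\psi'$ is Lipschitz with constant $24\rho^4\int_0^1(1-\nu)\nu^2d\nu=2\rho^4$. Therefore
$$0\le\psi(1+\tau)\le g^2+\psi'(1)\tau+\rho^4\tau^2\qquad\text{for all }\tau\in\R,$$
which forces $|\psi'(1)|\le2g\rho^2$. As $\phi'(1)=2g^2+\psi'(1)$, this proves (a). The left side of (b) is the second derivative of $\psi=\phi/\tau^2$ at $\tau=1$, so it is at most the Lipschitz constant of $\psi'$.

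For (c), let $u$ be a unit vector. By (\ref{Eq: Taylor}),
$$0\le\tfrac12\big(f(y+\tau u)+f(y-\tau u)\big)\le g^2+\tfrac12\tau^2u^T\nabla^2f(y)u+\tau^4.$$
Thus $u^T\nabla^2f(y)u\ge-2\inf_{\tau\ne0}(g^2\tau^{-2}+\tau^2)=-4g$. For (d), apply (a) with $a$ a point of $S$ nearest to $y$, and use $g\ge Dd(y)$.
\end{proof}

We first show that the algorithm is well-defined in the tube $\{x: d(x)<D\}$.

\begin{theorem}\label{Thm: Well-defined}
Suppose that (\ref{Eq: QG}) holds, $\sigma\ge10L$, and
$$0<d(x)\le\Big(1-\sqrt{\tfrac{2L}{3\sigma}}\Big)D.$$
Then every global minimizer of $q$ is a $\sigma$-step at $x$. In particular, a $\sigma$-step exists.
\end{theorem}

\begin{proof}
After normalization, the assumptions read $M\ge240$ and $0<r\le(1-4/\sqrt M)D$. The polynomial $q$ is coercive. Let $z$ be a global minimizer, so that $\nabla q(z)=0$. By (\ref{Eq: Taylor}) and Lemma~\ref{Lem: Root}(c),
$$B(z)\succeq\nabla^2f(y)+(4M-12)t^2I\succeq4\big((M-3)t^2-g\big)I.$$
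It therefore suffices to rule out $g\ge(M-3)t^2$.

Suppose that this inequality holds. Then $g>0$, since otherwise $t=0$ and $x=y\in S$. Hence $r_+>0$. By (\ref{Eq: Gradient}), $\|\nabla f(y)\|\le6(M-3)t^3\le6gt$. Lemma~\ref{Lem: Root}(a), with $a$ nearest to $y$, gives $2g(g-r_+^2)\le6gtr_+$. Together with quadratic growth, this yields
$$Dr_+\le g\le r_+(r_++3t).$$
Put $E=r+4t$. Since $r_+\le r+t$, we obtain $D\le E$ and
$$(M-3)t^2\le g\le(E-3t)E\le E^2-12t^2.$$
Thus $t\le E/\sqrt{M+9}$, and $r=E-4t>(1-4/\sqrt M)D$. This is a contradiction.
\end{proof}

Near the boundary of the tube, the algorithm may accept a step before $\sigma$ is large enough for Theorem~\ref{Thm: Well-defined} to apply. The next lemma shows that every accepted step is nonetheless safe. It does not use quadratic growth.

\begin{lemma}\label{Lem: Safe}
Let $f$ be normalized, $M\ge240$, $x\notin S$, and let $a\in S$ be nearest to $x$. Every critical point $z$ of $q$ satisfies $t\le1.02\,r$. If in addition $B(z)\succeq0$, then
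$$g\le r^2\qquad\text{or}\qquad\|y-a\|^2\le r^2-\tfrac12t^2.$$
\end{lemma}

\begin{proof}
Put $h=y-a$, $\rho=\|h\|$ and $\Lambda=Mt^2$. Then $|\rho-r|\le t$ and $2z^Th=\rho^2+t^2-r^2$. By (\ref{Eq: Gradient}),
\begin{equation}\label{Eq: Radial}
\nabla f(y)^Th\le-2\Lambda(\rho^2+t^2-r^2)+4t^3\rho.
\end{equation}
Combining this with Lemma~\ref{Lem: Root}(a) gives
\begin{equation}\label{Eq: First}
g(g-\rho^2)+\Lambda(\rho^2+t^2-r^2)\le2t^3\rho.
\end{equation}
Since $g(g-\rho^2)\ge-\rho^4/4$, it follows that
\begin{equation}\label{Eq: Crude}
Mt^2(\rho^2+t^2-r^2)\le\tfrac14\rho^4+2t^3\rho.
\end{equation}
If $t\ge r$, then $\rho\le2t$, and (\ref{Eq: Crude}) gives $240(t^2-r^2)\le8t^2$. So $t^2\le\frac{30}{29}r^2$, which proves the first claim.

Now let $B(z)\succeq0$. By (\ref{Eq: Taylor}), $\nabla^2f(y)\succeq-(4\Lambda+12t^2)I$. Inserting this and (\ref{Eq: Radial}) into Lemma~\ref{Lem: Root}(b) gives
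\begin{equation}\label{Eq: Second}
3g^2+4\Lambda(\rho^2+t^2-r^2)\le2\Lambda\rho^2+\rho^4+6t^2\rho^2+8t^3\rho.
\end{equation}
The inequalities (\ref{Eq: First})--(\ref{Eq: Second}) and the claim are homogeneous when $r,t,\rho$ have degree one and $g,\Lambda$ have degree two. We may therefore take $r=1$. Write $\rho^2=1+\delta$, and suppose for contradiction that $g>1$ and $\delta>-t^2/2$. Then $t>0$, because $t=0$ would give $\delta=0$.

The left side of (\ref{Eq: Crude}) exceeds $120t^4$. If $t\ge1/3$, then $\rho\le4t$ and the right side is at most $72t^4$. Hence $t<1/3$ and $\rho<4/3$. In particular $\rho^2<2$, so $g(g-\rho^2)$ is increasing in $g\ge1$ and exceeds $1-\rho^2=-\delta$. Now (\ref{Eq: First}) and (\ref{Eq: Second}) yield
\begin{align}
\Lambda t^2&<(1-\Lambda)\delta+2t^3\rho,\label{Eq: A}\\
2(1-\Lambda)(1-\delta)+4\Lambda t^2&<\delta^2+6t^2\rho^2+8t^3\rho.\label{Eq: B}
\end{align}

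If $\Lambda\ge1$, then $(1-\Lambda)\delta\le(\Lambda-1)t^2/2$. So (\ref{Eq: A}) gives $1\le(\Lambda+1)/2<2t\rho<8/9$, which is impossible.

If $\Lambda<1$, then $t^2<1/240$. Hence $t<0.065$, $\rho<1.065$ and $|\delta|\le2.065\,t<0.135$. The right side of (\ref{Eq: B}) is then less than $12t^2$, so
$$1.73\,(1-\Lambda)<(12-4\Lambda)t^2.$$
This gives first $\Lambda>0.97$, and then $1-\Lambda<5t^2$. Dividing (\ref{Eq: A}) by $t^2$, we find
$$0.97<\Lambda<5(0.135)+2(0.065)(1.065)<0.82,$$
which is again impossible.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{Thm: Main}
Suppose that $f$ has an $L$-Lipschitz third derivative and quadratic growth with parameter $m$. Run Algorithm~\ref{Alg: Main} with $\sigma_0\ge10L$ from any point with
$$d(x^0)<D=\sqrt{12m/L}.$$
Put $d_k=d(x^k)$, $\gamma_k=1-d_k/D$ and $c=\frac12(48\sigma_0/L+2)^{-2/3}$. Then for all $k\ge0$:
\begin{enumerate}
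\item[(i)] Iteration $k$ is well-defined. It solves at most $1+2\log_2(1/\gamma_k)$ SDPs, and only one if $d_k\le0.74D$.
\item[(ii)] $d_{k+1}\le(1+c\gamma_k^2)^{-1/2}d_k$ and $d_{k+1}\le\frac{9\sigma_0}{2m}d_k^3$.
\item[(iii)] The iterates converge to a global minimizer $x^*$, and
$$\|x^{k+1}-x^*\|\le\frac{14\sigma_0}{m}\|x^k-x^*\|^3.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Put $M_0=24\sigma_0/L\ge240$ and $K=\frac{9\sigma_0}{2m}=\frac94M_0/D^2$, and normalize. We argue by induction, so let $x=x^k$ satisfy $r<D$, and write $\gamma=\gamma_k$. By Lemma~\ref{Lem: Root}(d), the algorithm stops at $x$ exactly when $r=0$. We may thus assume $r>0$.

(i) By Theorem~\ref{Thm: Well-defined}, a step exists whenever $M\ge\max\{240,16/\gamma^2\}$. The accepted value $M$ therefore equals $M_0$ or is less than $32/\gamma^2$. In both cases $M\le M_0/\gamma^2$, which bounds the number of doublings. If $\gamma\ge0.26$, then $16/\gamma^2<240$ and there is no doubling.

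(ii) If the first alternative of Lemma~\ref{Lem: Safe} holds, then $r_+\le g/D\le(1-\gamma)r$. This implies $(1+c\gamma^2)r_+^2\le r^2$, as $c\le1$. If the second holds, then $r_+^2+t^2/2\le r^2$. In both cases $r_+\le r<D$, so Lemma~\ref{Lem: Root}(d) and (\ref{Eq: Gradient}) give
\begin{equation}\label{Eq: EB}
Dr_+(D-r_+)\le2(M+1)t^3.
\end{equation}
The left side is at least $\gamma r_+^3$, and the right side is at most $(2M_0+2)t^3/\gamma^2$. Hence $t^2/2\ge c\gamma^2r_+^2$, and the first bound follows under the second alternative as well.

For the cubic bound, suppose first that $r\ge D/23$. Then $Kr^2\ge540/529$, so $r_+\le r\le Kr^3$. If $r<D/23$, then $M=M_0$, and (\ref{Eq: EB}) with $t\le1.02r$ gives
$$r_+\le\frac{23}{22}\cdot2\cdot\frac{241}{240}\cdot1.02^3\,\frac{M_0}{D^2}\,r^3\le Kr^3.$$

(iii) By (ii), $\gamma_k\ge\gamma_0$ and $d_k$ tends to zero at least geometrically. Since $\|x^{k+1}-x^k\|\le1.02d_k$, the iterates converge to some $x^*\in S$. Let $e_k=\|x^k-x^*\|\ge d_k$. If $Kd_k^2\le2/3$, then $d_{j+1}\le\frac23d_j$ for all $j\ge k$, and
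$$e_{k+1}\le1.02\sum_{j>k}d_j\le3.06\,d_{k+1}\le3.06\,Ke_k^3.$$
Otherwise $Ke_k^2>2/3$, and $e_{k+1}\le e_k+1.02d_k\le2.02e_k\le3.03Ke_k^3$. It remains to note that $3.06\cdot\frac92<14$.
\end{proof}

With $\sigma_0=10L$, the constant in (iii) is $140L/m$. Part (ii) then shows that, for $\epsilon\le D/3$, the method reaches $d_k\le\epsilon$ within $O(\gamma_0^{-2})+\log_3\log(D/\epsilon)$ iterations, where the implied constant is absolute.

As an example, let $f(U)=\|UU^T-VV^T\|_F^2$, where $V$ has full column rank and smallest singular value $\mu$, and $U$ has the same shape as $V$. The minimizers are the matrices $VR$ with $R$ orthogonal, and we may take $L=24$. By~\cite[Lemma~5.4]{Tu}, $f(U)\ge2(\sqrt2-1)\mu^2d(U)^2$ for all $U$. Theorem~\ref{Thm: Main} thus gives cubic convergence whenever $d(U^0)\le0.91\mu$, whatever the condition number of $V$. For comparison, setting the smallest singular value of $V$ to zero produces a nonoptimal critical point at distance $\mu$.

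It remains to show that the steps can be computed as claimed. The next result holds for every cubic polynomial $p$.

\begin{theorem}\label{Thm: SDP}
For $\sigma>0$, the SDP (\ref{Eq: SDP}) is strictly feasible. If a $\sigma$-step $z$ exists, then the optimal value is zero and is attained, and every feasible point has objective value at least $(s-z)^TB(z)(s-z)$. In particular, $z$ is unique, and every optimal solution has $s=z$.
\end{theorem}

\begin{proof}
For strict feasibility, take $s=0$, take $X$ to be a large multiple of $I$, and then take $v$ and $w$ large.

Let $z$ be a $\sigma$-step, $t=\|z\|$ and $B=B(z)$. The equation $\nabla q(z)=b+Qz+\frac12\cH(z)z+4\sigma t^2z=0$ gives
\begin{equation}\label{Eq: Identities}
Bz=\tfrac12\cH(z)z-b,\qquad z^TQz+2b^Tz+z^TBz+4\sigma t^4=2z^T\nabla q(z)=0.
\end{equation}
At $(X,s,v,w)=(zz^T,z,z^TBz,t^4)$, the first constraint matrix is therefore $[I\ \ z]^TB\,[I\ \ z]$. So this point is feasible, and its objective value is zero.

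Now take any feasible point, and define
\begin{align*}
A_1&=z^TQz+z^T\cH(s)z+4\sigma t^2\Tr(X)-z^T\cH^*(X)+2b^Tz+v,\\
A_2&=\Tr(BX)-2s^TBz+z^TBz\\
&=\Tr(QX)+z^T\cH^*(X)+4\sigma t^2\Tr(X)-z^T\cH(s)z+2b^Ts+z^TBz,\\
A_3&=4\sigma\big(w-2t^2\Tr(X)+t^4\big).
\end{align*}
The quantity $A_1$ is the quadratic form of the first constraint matrix at $(z,-1)$, so $A_1\ge0$. The second constraint gives $X\succeq ss^T$, so $A_2\ge(s-z)^TB(s-z)$. The third gives $w\ge\Tr(X)^2$, so $A_3\ge0$. By (\ref{Eq: Identities}), the sum $A_1+A_2+A_3$ equals the objective value.
\end{proof}

Thus one solves (\ref{Eq: SDP}) and tests (\ref{Eq: Step}) at the returned vector $s$. If there is no optimal solution or the test fails, there is no $\sigma$-step.

\section{Adaptations for an Unknown Lipschitz Constant}\label{Sec: Adaptations}

The method of~\cite{Zhang} needs no problem constants. Algorithm~\ref{Alg: Main} never uses $m$, and we now show that it remains cubically convergent when $\sigma_0$ is chosen without knowledge of $L$.

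\begin{proposition}\label{Prop: Unknown}
Suppose that (\ref{Eq: QG}) holds, and let $\sigma_0>0$ be arbitrary. There are $\eta,C>0$, depending only on $\sigma_0/L$, such that if $d(x^0)\le\eta D$, then Algorithm~\ref{Alg: Main} is well-defined, converges to some $x^*\in S$, and satisfies $\|x^{k+1}-x^*\|\le C\frac Lm\|x^k-x^*\|^3$.
\end{proposition}

\begin{proof}
Put $M_0=24\sigma_0/L$, normalize, and let $0<r\le0.74D$. By Theorem~\ref{Thm: Well-defined}, a step $z$ is accepted with $M_0\le M\le\bar M:=\max\{M_0,480\}$. Let $x+u$ be a point of $S$ nearest to $x$. By (\ref{Eq: Midpoint}) and direct expansion of the quartic term,
$$(z-u)^T\big(\nabla q(z)-\nabla q(u)\big)=\tfrac12(z-u)^T\big(B(z)+B(u)\big)(z-u)+2M(t^2-r^2)^2.$$
We have $\nabla q(z)=0$ and $B(z)\succ0$. Since $x+u$ minimizes $f$, (\ref{Eq: Taylor}) gives $\|\nabla q(u)\|\le4(M+1)r^3$ and $B(u)\succeq-12r^2I$. Hence
$$2M(t^2-r^2)^2\le6r^2(t+r)^2+4(M+1)r^3(t+r)\le(4M+10)r^2(t+r)^2.$$
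It follows that $t\le\kappa r$, where $\kappa=1+\sqrt{2+5/M_0}$.

If $(1+\kappa)r\le D/2$, then $r_+\le D/2$, and Lemma~\ref{Lem: Root}(d) and (\ref{Eq: Gradient}) give
$$r_+\le4(\bar M+1)\kappa^3r^3/D^2.$$
Choose $\eta\le1/(2+2\kappa)$ so small that the right side is at most $r/2$ for $r\le\eta D$. Then $d(x^k)$ at least halves at each iteration. The iterates therefore converge to some $x^*\in S$ with $\|x^{k+1}-x^*\|\le2\kappa\,d(x^{k+1})$, and the claim follows from the last display.
\end{proof}

\section{Sharpness of the Guarantees}\label{Sec: Sharpness}

\subsection{The Unregularized Method}

We return to the algorithm and the assumptions of~\cite{Zhang}. Define
$$\omega(\theta):=\frac12\Big(1+\frac\theta2\Big)^2+\frac1{6\theta},\qquad\theta>0.$$
This function decreases strictly from $+\infty$ on $(0,\theta_*]$, where $\theta_*\approx0.5149$ is the positive root of $3\theta^2(2+\theta)=2$. Put
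$$D_0:=\sqrt{\frac{m}{L\,\omega(\theta_*)}}=0.9473\ldots\sqrt{m/L}.$$
For $0<r\le D_0$, let $\theta_r$ be the unique solution in $(0,\theta_*]$ of $Lr^2\omega(\theta)=m$.

\begin{theorem}\label{Thm: Exact}
Let $f$ be strongly convex with parameter $m$, with an $L$-Lipschitz third derivative and minimizer $x^*$. If $0<r=\|x-x^*\|<D_0$, then $\Phi_{f,x}$ has a strict local minimum $x^+$, and
\begin{equation}\label{Eq: Exact}
\|x^+-x^*\|\le\theta_rr=\Big(\frac16+\frac{\theta_r}2\Big(1+\frac{\theta_r}2\Big)^2\Big)\frac Lmr^3\le\min\Big\{0.515\,r,\ 0.574\frac Lmr^3\Big\}.
\end{equation}
Hence the unregularized method converges cubically whenever $\|x^0-x^*\|<D_0$. In every dimension and for every $r\in(0,D_0)$, the first inequality is an equality for some such $f$ and $x$. For $r=D_0$, there are such $f$ and $x$ for which $\Phi_{f,x}$ has no local minimum.
\end{theorem}

\begin{proof}
Write $\Phi=\Phi_{f,x}$, fix $\theta\in(\theta_r,\theta_*]$, and let $\|e\|=\theta r$. The point $x^*+e/2$ is within $(1+\theta/2)r$ of $x$. By (\ref{Eq: Midpoint}), (\ref{Eq: Taylor}) and strong convexity,
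\begin{align*}
e^T\nabla\Phi(x^*+e)&=e^T\nabla\Phi(x^*)+e^T\nabla^2\Phi(x^*+e/2)\,e\\
&\ge-\frac L6\theta r^4+\theta^2r^2\Big(m-\frac L2\Big(1+\frac\theta2\Big)^2r^2\Big)=\theta^2r^2\big(m-Lr^2\omega(\theta)\big)>0.
\end{align*}
So the minimum of $\Phi$ over the closed ball of radius $\theta r$ about $x^*$ is attained only in the interior, say at $x^+$. The Hessian there is positive definite, since otherwise $\Phi$ would be constant on a line through $x^+$ and the minimum would also be attained on the boundary. Thus $x^+$ is the only local minimum of $\Phi$ and does not depend on $\theta$. Letting $\theta\downarrow\theta_r$ proves the first inequality. The rest of (\ref{Eq: Exact}) follows from $Lr^2\omega(\theta_r)=m$ and $\theta_*<0.515$.

For sharpness, let $0<r\le D_0$ and $\theta=\theta_r$. Take $x=-r$ and a univariate quartic $f$ with
$$f'(0)=0,\qquad f''(u)=m+\frac L2\Big(u-\frac{\theta r}2\Big)^2.$$
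Then $x^*=0$ and $\Phi(u)=f(u)-\frac L{24}(u+r)^4$. Consequently
$$\Phi'(0)=-\frac{Lr^3}6,\qquad\Phi''\Big(\frac{\theta r}2\Big)=\frac{Lr^2}{6\theta},\qquad\Phi'''=-L\Big(1+\frac\theta2\Big)r.$$
These give $\Phi'(\theta r)=0$ and $\Phi''(\theta r)=\frac{Lr^2}{12\theta}\big(2-3\theta^2(2+\theta)\big)$. If $r<D_0$, the last quantity is positive, so $x^+=\theta r$. If $r=D_0$, the nonzero quadratic $\Phi'$ has a double root, so $\Phi$ has no local minimum. In dimension $n$, add $\frac m2(u_2^2+\cdots+u_n^2)$ to $f$.
\end{proof}

The proof in~\cite{Zhang} ends with the constant $L/(6m)$. Theorem~\ref{Thm: Exact} shows that this is the correct limiting constant as $r\to0$, but that it is exceeded in the worst case for each $r>0$. The statement of the theorem in~\cite{Zhang}, which does not specify the constant, is unaffected.

\subsection{The Radius and the Growth Assumption}

A single example shows both that the radius in Theorem~\ref{Thm: Main} is exact and that regularization is needed.

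\begin{proposition}\label{Prop: Hat}
The function $f(x)=\frac L{24}(\|x\|^2-D^2)^2$ has an $L$-Lipschitz third derivative and satisfies (\ref{Eq: QG}).
\begin{enumerate}
\item[(a)] The origin is a nonoptimal critical point with $d(0)=D$. So no method that stops at critical points converges to $S$ from every point with $d(x^0)\le D$.
\item[(b)] If $n\ge2$ and $x\notin S$, then $\Phi_{f,x}$ has no local minimum.
\end{enumerate}
\end{proposition}

\begin{proof}
The fourth derivative of $\|x\|^4$ has norm $24$, and $f(x)=\frac L{24}(\|x\|+D)^2d(x)^2\ge\frac m2d(x)^2$. Part (a) is immediate.

For (b), rescale so that $L=24$ and $D=1$. Then $\Phi(y):=\Phi_{f,x}(y)=f(y)-\|y-x\|^4$. With $\beta=2x^Ty-\|x\|^2-1$, we have
$$\tfrac14\nabla\Phi(y)=\beta y+\|y-x\|^2x,\qquad\tfrac14\nabla^2\Phi(y)=\beta I+2yy^T-2(y-x)(y-x)^T.$$
Let $y$ be a local minimum. The gradient vanishes, so $x$ and $y$ are linearly dependent. Testing the Hessian on a vector orthogonal to both gives $\beta\ge0$, and hence $x^Ty>0$. The equation $x^T\nabla\Phi(y)=0$ now forces $\beta=0$ and $y=x$. Thus $\|x\|=1$, that is, $x\in S$.
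\end{proof}

Part (a) does not cover methods that can leave a critical point, for instance by random perturbation. Such methods can gain at most a constant factor, unless they use exponentially many evaluations. The proof hides a well in a random direction, a classical device~\cite{NY}.

\begin{proposition}\label{Prop: Exponential}
There is an absolute constant $L_0$ with the following property. Fix $n$, $N$ and a possibly randomized algorithm that may query derivatives of all orders. Then there is a smooth $f$ on $\Rn$ with $m=1$, $L=L_0$ and $d(0)=1=\sqrt{L_0/12}\,D$, for which the probability that one of the first $N$ queries is within $1/2$ of $S$ is at most $Ne^{-3n/8}$.
\end{proposition}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1/4,\infty)$. For a unit vector $a$, let
$$f_a(x)=\|x\|^2+1-2\chi(\|x-a\|^2)\,a^Tx.$$
This is a convex combination of $\|x\|^2+1$ and $\|x-a\|^2$. So $f_a(x)\ge\frac12\|x-a\|^2$, while $f_a(a)=0$. By the chain and product rules, $\|\nabla^4f_a\|$ is bounded by a constant $L_0$ that depends only on $\chi$.

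Choose $a$ uniformly on the sphere. The event $\|x-a\|\le1/2$ requires $x\ne0$ and $a^Tx\ge\frac{\sqrt3}2\|x\|$. For a unit vector $u$ and $0\le\epsilon<1$, the cap $\{a:a^Tu\ge\epsilon\}$ has measure at most $e^{-n\epsilon^2/2}$~\cite[Lemma~2.2]{Ball}. So for fixed $x$, the event has probability at most $e^{-3n/8}$. Now fix the random choices of the algorithm, and consider its first $N$ queries on $\|x\|^2+1$. Unless one of them is within $1/2$ of $a$, it makes the same queries on $f_a$. A union bound and averaging over $a$ complete the proof.
\end{proof}

Finally, cubic convergence of Algorithm~\ref{Alg: Main} itself implies quadratic growth near the minimizers.

\begin{proposition}\label{Prop: Necessary}
Let $\sigma_0\ge10L$ and $\bar x\in S$, without assuming (\ref{Eq: QG}). Suppose that, for some $C>0$ and all $x\notin S$ near $\bar x$, the next iterate $y$ is defined and $d(y)\le Cd(x)^3$. Then (\ref{Eq: QG}) holds near $\bar x$ for some $m>0$.
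\end{proposition}

\begin{proof}
Normalize $f$. All implied constants below are uniform for $x$ near $\bar x$. Let $a\in S$ be nearest to $y$, and put $A=\nabla^2f(a)\succeq0$. We have $\|y-a\|\le Cr^3$ and $t\ge r-Cr^3\ge r/2$, while $t\le1.02r$ by Lemma~\ref{Lem: Safe}. Since $\nabla f(y)=A(y-a)+O(r^6)$, (\ref{Eq: Gradient}) gives
$$r^4\le4(M-1)t^4\le-\nabla f(y)^Tz\le Cr^3\|Az\|+O(r^7).$$
So $\|Az\|\ge r/(2C)$ near $\bar x$, and $z^TAz\ge\|Az\|^2/\|A\|\ge r^2/(4C^2\|A\|)$. As $x-a=-z+O(r^3)$, we have $f(x)=\frac12z^TAz+O(r^3)$. The claim follows because $\|A\|$ is bounded near $\bar x$.
\end{proof}

\section{Conclusion}\label{Sec: Conclusion}

Third-order Newton steps computed by small SDPs converge cubically under quadratic growth alone, from every point at distance less than $\sqrt{12m/L}$ from the minimizers. This is more than $3.6$ times the exact radius of the unregularized method, which in addition cannot dispense with its stronger assumption.

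Several questions remain. Our proof of the full radius needs an upper bound on $L$, and we do not know whether a parameter-free method attains it. For methods that can leave critical points, we have determined the best radius only up to an absolute constant. We have not optimized the weight $10L$ or the constant $140$. Finally, Theorem~\ref{Thm: SDP} bounds the error in the step by the objective value of the SDP, which could be the starting point for an analysis with inexact solves.

\end{document}
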